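# Sharp Noise Sensitivity in the Sampling of Polygonal 2-D Signals of Bounded Local Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately a periodic polygonal image can be recovered from noisy uniform samples when its vertices may collide and its angles may degenerate. Suppose that every disc of radius ρ ≤ 1/8 meets at most r edges, that the sinc kernel has bandwidth K with Kρ above a fixed polynomial in r, and that the samples have errors of a small size ε. For bilevel images, the best possible worst-case L¹ error is ε^{1/r}/(Kρ), up to factors depending only on r. For gray-level images with values in [0,1], it is ε + ε^{1/(2r−1)}/(Kρ). The same laws hold for a Gaussian kernel sampled finely enough. For one simple polygon with at most M vertices, lying in a square of half the period and sampled with a bandwidth of at least a fixed multiple of M, we show that the optimal Hölder exponent lies between 1/M and 1/(M−2). The lower bounds come from explicit pairs of images and apply to every algorithm. The upper bounds hold for any estimate in the class that is consistent with the data.**

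***Index Terms*—Bilevel polygons, Hölder stability, moments, signals of finite complexity, super-resolution.**

## I. Introduction

A signal described by finitely many parameters can often be recovered exactly from a lowpass version, even though it is not bandlimited [15]. Maravić and Vetterli [11] developed this principle in two dimensions, for Diracs, lines and bilevel polygons. Their polygon scheme requires vertices with distinct coordinates. They handle noise by oversampling and assess its effect by simulation. This raises the question of how much noise any scheme can tolerate once all polygons are admitted.

For Diracs, the answer is known to depend on the number of sources in a resolution cell. This goes back to Donoho [6]; see [3] for sources off a grid and [4] for several dimensions. For polygons, earlier work has concentrated on uniqueness and on algorithms. Vertices can be computed from complex moments [12], with estimators for noisy data given in [7]. Polygons can also be identified from adaptive [16] or fixed [9] Fourier samples. Stability theorems for finite-dimensional models, such as those in [1], concern compact sets of nondegenerate configurations. We are not aware of an earlier determination of a Hölder exponent that is uniform over degenerating polygons.

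In this paper, we study images in which each disc of radius $\rho\le1/8$ meets at most $r$ edges. The total number of vertices is not otherwise limited. If $K\rho\ge(2r)^{C_0}$, where $C_0$ is an absolute constant, and the noise level $\varepsilon$ is small, we show that the optimal worst-case $L^1$ error has the order

$$\frac{\varepsilon^{1/r}}{K\rho}\quad\text{(bilevel)},\qquad \varepsilon+\frac{\varepsilon^{1/(2r-1)}}{K\rho}\quad\text{(gray level)}. \tag{1}$$

Thus no arrangement of corners, junctions or slivers is worse than parallel stripes. Stripes use vertices wastefully, so a single polygon needs a different example. For odd $M$, we construct two simple $M$-gons whose symmetric difference has area of order $h$, while their samples differ by $O(h^{M-1})$. We also prove that the exponent $M-1$ cannot be raised beyond $M-1/2$ at large enough bandwidth.

The idea of the upper bound is as follows. Suppose that two bilevel images differ on a cell of length $w$ and width $h$, measured in Nyquist units. A test function of size $w$ detects the cell with strength $(h/w)^r$. Passing from the Nyquist scale to the scale $w$ amplifies the noise by at most a constant times $w^{-2r}$, however the edges are placed. Hence $(hw)^r\lesssim\varepsilon$, and $hw$ is the area of the cell.

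Several tools are borrowed. Matching sign changes with a polynomial is classical in the Markov moment problem, as are the one-dimensional examples [10]; see [5] for unions of arcs. Lemma 1 is a quantitative form of the moment uniqueness in [8], proved by applying divided differences to projections, as in [13]. The equal power sums of interlaced regular polygons are familiar from discrete tomography and the Prouhet–Tarry–Escott problem [2]. The rescaling in Section IV-D follows Simon's proof of the Schauder estimates [14].

Section II defines the signal classes, and Section III gives the examples. Section IV proves the extrapolation estimate, from which Section V derives the stability results. Open points are collected in Section VI.

## II. Polygonal Signals of Finite Complexity

### A. Signals and Samples

An *edge* is a closed segment, half-line or line, and its endpoints are *vertices*. A *polygonal image* is a function $g:\mathbb R^2\to[0,1]$, of period one in each variable, that is locally constant off a locally finite family of edges. Two edges may meet only at a common endpoint, and each vertex belongs to at least two edges. We use three classes.

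- $\mathcal G(r,\rho)$ contains the polygonal images for which every open disc of radius $\rho$ meets at most $r$ edges.
- $\mathcal B(r,\rho)$ contains those members of $\mathcal G(r,\rho)$ that take only the values 0 and 1.
- $\mathcal P(M)$ contains the periodized indicators of simple polygons in $[-1/4,1/4]^2$ with at most $M$ vertices.

Let $G[m]$, $m\in\mathbb Z^2$, be the Fourier series coefficients of $g$. The samples taken with the sinc kernel of bandwidth $K\in\mathbb N$ are

$$g_s[p,q]=\sum_{|m_1|,|m_2|\le K}G[m]\,e^{2\pi i(m_1p+m_2q)/N},\qquad N\ge2K+1. \tag{2}$$

For a class $\mathcal C$, let $\Delta(\mathcal C,\varepsilon)$ be the supremum of $\|g_1-g_2\|_{L^1([0,1]^2)}$ over all $g_1,g_2\in\mathcal C$ whose samples differ by at most $\varepsilon$.

Suppose that each sample has an error of at most $\varepsilon/2$. Any member of $\mathcal C$ consistent with the data is then within $\Delta$ of the true image. Conversely, no algorithm has worst-case error below $\Delta/2$, since the data may be the average of the two sets of samples. It therefore suffices to find $\Delta$.

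We say that a bounded real function $f$ has *index* $(n,R)$ if there is a locally finite family of edges, now allowed to cross, such that:

1. $\partial_xf$ and $\partial_yf$ are sums of constant multiples of the length measures on the edges.
2. Every open disc of radius $R$ meets at most $n$ edges and contains at most $n$ vertices.

For a polygonal image, the number of vertices in a disc is at most the number of edges meeting it. The difference of two members of $\mathcal G(r,\rho)$ therefore has index $(2r,\rho)$.

### B. Test Functions

Throughout, $z=(x,y)$ and $n\ge2$. The letters $C$ and $C_n$ denote constants that are absolute or depend only on $n$, respectively. They may change between occurrences. The constants $C_0,\dots,C_3$ are absolute and fixed.

Fix a real even Schwartz function $\psi$ with $\hat\psi=1$ for $|\xi|\le1/2$ and $\hat\psi=0$ for $|\xi|\ge1$. Put $\psi_t=t^{-2}\psi(\cdot/t)$. Given $\lambda>0$, a Schwartz function $\Phi$ is the sum of

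$$\Phi^0=\Phi*\psi_{2\lambda},\qquad \Phi^j=\Phi*(\psi_{2^{1-j}\lambda}-\psi_{2^{2-j}\lambda}),\quad j\ge1.$$

Since $\Phi^j=\Phi^j*\psi_{2^{-j}\lambda}$, every tempered distribution $f$ satisfies

$$|\langle f,\Phi\rangle|\le\sum_{j\ge0}\|\Phi^j\|_1\,\|f*\psi_{2^{-j}\lambda}\|_\infty. \tag{3}$$

We have $\|\Phi^0\|_1\le C\|\Phi\|_1$. Dividing the annular multipliers by $|\xi|^{2k}$ gives

$$\|\Phi^j\|_1\le(C2^{-j}\lambda)^{2k}\,\|(\nabla^2)^k\Phi\|_1,\qquad j,k\ge1. \tag{4}$$

Applying these estimates to a dilate of $\Phi$, with $\lambda=t$ and $k=n$, we obtain

$$\Big|\Big\langle f,\Phi\Big(\frac{\cdot-z_0}{t}\Big)\Big\rangle\Big|\le C_nt^{2-n}\big(\|\Phi\|_1+\|(\nabla^2)^n\Phi\|_1\big)\sup_{0<u\le t}u^n\|f*\psi_u\|_\infty. \tag{5}$$

Let $\beta$ be the multiple of $e^{-1/(1-x^2)}$ on $(-1,1)$ that has integral one, and put $\beta_t=t^{-1}\beta(\cdot/t)$. It satisfies $|\beta^{(k)}|\le C^{k+1}k!^2$. A *cutoff* is the convolution of the indicator of an interval with some $\beta_t$, where $t\ge n^{-C}$.

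Let $\mathcal T_n$ be the set of smooth functions supported in $|z|<10$ such that

$$\|\Phi\|_{C^k}\le(n+k)^{C_1(n+k)}\quad\text{for all }k\ge0.$$

Derivatives are taken in all unit directions, so $\mathcal T_n$ is rotation invariant.

Our test functions will be products of two cutoffs and at most $3n+1$ affine functions with coefficients $O(n)$, or combinations of such products with total weight at most $C^n$. By the Leibniz rule, we can fix $C_1$ so that they all belong to $\mathcal T_n$.

## III. Signals With Nearly Equal Samples

### A. Parallel Stripes

Let $s=r$ in the bilevel case and $s=2r-1$ in the gray-level case. We first construct two distinct step functions $u_1,u_2$, each with $r$ jumps in $[-1,1]$ and equal to zero on the far left. The jumps of $u_1-u_2$ will annihilate all polynomials of degree less than $s$.

For the bilevel case, let $T_r$ be the Chebyshev polynomial. The set $\{|T_r|<1/2\}$ consists of $r$ intervals. Let $u_1$ switch between 0 and 1 at their left endpoints, and let $u_2$ switch at their right endpoints. The positive and negative jumps of $u_1-u_2$ occur at the roots of $T_r-1/2$ and $T_r+1/2$, in some order. By Newton's identities, these two sets have equal power sums up to order $r-1$.

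For the gray-level case, take the points $j/(2r)$, $0\le j<2r$. Let $u_1$ rise by $2^{2-2r}\binom{2r-1}{j}$ at the points with even $j$, and let $u_2$ do so at those with odd $j$. Both functions rise from 0 to 1. The jumps of $u_1-u_2$ form a finite difference of order $2r-1$.

In either case, $u_1-u_2$ is supported in $[-1,1]$, and its moments of order at most $s-2$ vanish.

Let $\rho\le1/8$, $L=\lfloor1/(8\rho)\rfloor$ and $h\le\rho/2$. Put $g_i(x,y)=u_i(x/h)$ for $|x|\le1/(4L)$, and extend by repeated reflection. The groups of edges have centers at least $4\rho$ apart, so both images lie in the required class. Their $L^1$ distance is $2Lh\|u_1-u_2\|_1$.

The Fourier coefficients $F[m]$ of $g_1-g_2$ vanish unless $m_2=0$ and $L$ divides $m_1$. By Taylor's formula,

$$|F[m]|\le4Lh\,(2\pi|m_1|h)^{s-1}. \tag{6}$$

If $K\rho\ge1$, at most $3K/L$ such coefficients enter (2). The samples then differ by at most $(12Kh)^s$. Taking $h=\varepsilon^{1/s}/(12K)$, and also comparing the constant images $0$ and $\varepsilon$, gives the following.

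*Proposition 1:* If $\rho\le1/8$, $K\rho\ge1$ and $0<\varepsilon\le1$, then, for some $c_r>0$,

$$\Delta(\mathcal B(r,\rho),\varepsilon)\ge c_r\frac{\varepsilon^{1/r}}{K\rho},\qquad \Delta(\mathcal G(r,\rho),\varepsilon)\ge c_r\Big(\varepsilon+\frac{\varepsilon^{1/(2r-1)}}{K\rho}\Big).$$

### B. A Comb and Its Mirror Image

A rectangular stripe needs two vertices for each long edge. A zigzag needs only one, but its edges are not parallel, and the cancellation must persist at every height.

Let $s\ge2$ be even. Put $\delta=\pi/(2s)$ and $x_j=\cos((2j-1)\delta)$ for $1\le j\le s$. Let $P_0$ be the region bounded by the closed path through the $s+1$ points

$$(x_1,1),\ (x_1,0),\ (x_2,1),\ (x_3,0),\ (x_4,1),\ \dots,\ (x_{s-1},0),\ (x_s,1).$$

It is a row of $s/2$ triangles hanging from the line $y=1$. Let $Q_0$ be its reflection in $x=0$, and put $f_0=1_{P_0}-1_{Q_0}$.

The $2s$ nonhorizontal edges are the graphs $x=\ell_j(y)$, $j\in\mathbb Z/2s\mathbb Z$, where

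$$\ell_j(y)=\operatorname{Re}\big(e^{i\pi j/s}\zeta(y)\big),\qquad \zeta(y)=\cos\delta+i(1-2y)\sin\delta.$$

The right edges of $P_0$ have $j=0,2,\dots,s-2$, and its left edges have $j=-1,-3,\dots,1-s$. The right edges of $Q_0$ have $j=1,3,\dots,s-1$, and its left edges have $j=-2,-4,\dots,-s$. Hence, for every smooth $E$ and $0\le y\le1$,

$$\int f_0(x,y)E'(x)\,dx=\sum_j(-1)^jE(\ell_j(y)). \tag{7}$$

Expanding in powers of $e^{i\pi j/s}$ shows that $\sum_j(-1)^j\ell_j^k$ is zero for $k<s$, and equals $2^{2-s}s\operatorname{Re}\zeta^s$ for $k=s$. Thus every horizontal slice of $f_0$ has vanishing moments up to order $s-2$. Taking $E'=T_{s-1}$ also gives

$$\int|f_0(x,y)|\,dx\ge|\operatorname{Re}\zeta(y)^s|.$$

For $1/4\le y\le3/4$, we have $|\arg\zeta|\le\frac12\tan\delta\le1/s$ and $|\zeta|^s\ge1-\pi^2/(8s)$. The right side then exceeds $1/5$, so $\|f_0\|_1>1/10$.

Now put $f(x,y)=f_0(x/h,4y)$ with $h\le1/4$. Then $\|f\|_1>h/40$. For $|m_1|\le K$, let

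$$u(y)=\int f(x,y)e^{-2\pi im_1x}dx,\qquad B=\frac{(2\pi Kh)^{s-1}}{(s-1)!}.$$

Apply (7) with $E'$ equal to $e^{-2\pi im_1hx}$ minus its Taylor polynomial of degree $s-2$. We have $|E'|\le B$ on $[-1,1]$ and $|\ell_j'|\le\pi/s$. It follows that $|u|\le2hB$ and $|u'|\le8\pi hB$ on $[0,1/4]$.

The function $u$ vanishes at both ends of this interval and outside it. By the Cauchy–Schwarz inequality, the absolute sum of its Fourier coefficients is at most $\|u\|_1+\|u'\|_2/\sqrt{12}\le5hB$. Summing over $m_1$ and using $s!\ge(s/e)^s$, we find

$$|f_s[p,q]|\le15KhB<(40Kh/s)^s.$$

Choose $h=s\varepsilon^{1/s}/(40K)$. Finally, lower the interior top vertices of both combs slightly. This makes them simple polygons with $s+1$ vertices and preserves the strict inequalities.

*Proposition 2:* Let $K\ge M\ge3$ and $0<\varepsilon\le1$. Put $s=M-1$ for odd $M$ and $s=M-2$ for even $M$. Then

$$\Delta(\mathcal P(M),\varepsilon)\ge\frac{s}{1600K}\,\varepsilon^{1/s}.$$

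In particular, at a bandwidth proportional to $M$, as used in [11], noise of size $e^{-M}$ can conceal an error of constant area. This holds even when the whole square band is measured.

## IV. Extrapolation From a Lowpass Approximation

### A. Signals With Few Vertices

Let $f$ be bounded and supported in $|z|\le10$. Suppose that its first derivatives are combinations of length measures on segments in that disc, with at most $v\ge3$ vertices in all. Let $\mu$ bound its moments $|\langle f,x^iy^j\rangle|$ for $i+j\le v-3$.

Take a unit vector $\theta$ orthogonal to no edge, and let $H$ be the projection of $f$ onto the direction $\theta$. The length measure on each edge projects to a multiple of the indicator of an interval. Hence $H''$ is a combination of Diracs at $v$ distinct points $u_0,\dots,u_{v-1}\in[-10,10]$, some possibly with weight zero.

Choose $E$ with $E''(u)=e^{-2\pi itu}$. Then $\hat f(t\theta)=\langle H'',E\rangle$, and we may replace $E$ by its Newton interpolant at these points:

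$$\hat f(t\theta)=\sum_{j=2}^{v-1}E[u_0,\dots,u_j]\,\langle f,q_j''(\theta\cdot z)\rangle,\qquad q_j(u)=\prod_{i<j}(u-u_i).$$

The divided difference has modulus at most $(2\pi|t|)^{j-2}/j!$. The polynomial $q_j''(\theta\cdot z)$ has degree at most $v-3$, and its coefficients have absolute sum at most $C^v$. The excluded directions follow by continuity.

*Lemma 1:* Under these assumptions,

$$|\hat f(\xi)|\le C^v\mu\sum_{j=0}^{v-3}\frac{|\xi|^j}{j!}\le C^v\mu\,(1+|\xi|)^{v-3}. \tag{8}$$

### B. Cutting Out a Rectangle

To use Lemma 1 locally, we must truncate the signal, and a sharp truncation is not a smooth measurement. We show that a suitable smooth window gives exactly the same low-order moments.

Let $f$ have index $(n,10)$, and put

$$\mu=\sup\{|\langle f,\Phi(\cdot-z_0)\rangle|:\ \Phi\in\mathcal T_n,\ z_0\in\mathbb R^2\}<\infty.$$

Let $\tau=1/(40n)$ and $D=3n+1$. Choose $(a,b)\in[2,3]^2$ so that:

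- No vertex in $|z|<10$ has $|x|$ within $\tau$ of $a$, or $|y|$ within $\tau$ of $b$.
- No edge meets the four corner boxes $(\pm a,\pm b)+[-\tau,\tau]^2$.

These conditions exclude sets of area at most $4n\tau$ and $16n\tau$, so a choice exists. Put $S=[-a,a]\times[-b,b]$.

The kernel

$$\kappa=\sum_{i=1}^{D+3}(-1)^{i+1}\binom{D+3}{i}\beta_{i\tau/(D+3)}$$

is supported in $[-\tau,\tau]$, has integral one, and has vanishing moments of orders $1,\dots,D+2$. Put $\chi=1_{[-a,a]}*\kappa$ and $\eta=1_{[-b,b]}*\kappa$. The difference $\eta-1_{[-b,b]}$ is supported within $\tau$ of $\pm b$. Each of its two parts is orthogonal to polynomials of degree at most $D+1$. The same holds for $\chi$.

Consider the strip $|x|\le a+\tau$, $|y-b|\le\tau$. An edge meeting it has no endpoint there and avoids the corner boxes. It therefore crosses from bottom to top, within the region where $\chi=1$. On this strip, $f$ is a constant plus a combination of functions $1_{\{x>\ell(y)\}}$ with $\ell$ affine.

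It follows that, for a monomial $p$ of degree at most $D$, the integral $\int fp\chi\,dx$ is a polynomial in $y$ of degree at most $D+1$ for $|y-b|\le\tau$. The same is true near $-b$. We may thus replace $\eta$ by $1_{[-b,b]}$ in $\langle f,p\chi\eta\rangle$. Repeating the argument in the other variable gives

$$\langle f1_S,p\rangle=\langle f,p\chi\eta\rangle. \tag{9}$$

Since $p\chi\eta\in\mathcal T_n$, the moments of $f1_S$ up to order $D$ are bounded by $\mu$. This function has at most $3n+4$ vertices: the original ones, the crossings with $\partial S$, and four corners. For a smooth $\phi$ supported in the unit disc, Lemma 1 and Parseval's formula now give

$$|\langle f,\phi\rangle|\le C^n\mu\int(1+|\xi|)^D|\hat\phi(\xi)|\,d\xi\le C^n\mu\|\phi\|_{C^{D+3}}. \tag{10}$$

By translation, (10) holds on every unit disc.

The integer translates of the tensor square of $1_{[-1/2,1/2]}*\beta_{1/5}$ form a partition of unity with supports in unit discs. For $t\le1$, the derivatives of $\psi_t$ of order $k$ are bounded by $C^{k+1}t^{-2-k}(1+|z|)^{-3}$. Summing (10) over the partition yields

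$$\|f*\psi_t\|_\infty\le n^{Cn}\mu\,t^{-\gamma},\qquad \gamma=3n+6,\quad 0<t\le1. \tag{11}$$

Insert (11) into the terms $j\ge1$ of (3), for a translate of $\Phi\in\mathcal T_n$, and use (4) with $k=\gamma$. For $\lambda\le1$, we obtain

$$\mu\le n^{Cn}\|f*\psi_\lambda\|_\infty+n^{Cn}\lambda^\gamma\mu.$$

Take $\lambda=n^{-C_2}$, with $C_2$ so large that the last term is at most $\mu/2$. This bounds $\mu$ by a multiple of $\|f*\psi_\lambda\|_\infty$. Substituting in (11) and dilating by $1/\lambda$ proves the next statement.

*Lemma 2:* Put $R_n=10n^{C_2}$. Every $f$ of index $(n,R_n)$ satisfies

$$\|f*\psi_t\|_\infty\le C_nt^{-(3n+6)}\|f*\psi\|_\infty,\qquad0<t\le1.$$

The exponent $3n+6$ is too large for (1), because truncation created additional vertices. The next two subsections reduce it to $n$.

### C. Limits of Polygonal Signals

Let $g_\nu$ have index $(n,R^{(\nu)})$, with $R^{(\nu)}\to\infty$. Suppose that $g_\nu\to g$ as distributions, and that for every smooth compactly supported $\Phi$,

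$$\langle g,\Phi(\cdot/R)\rangle=O(R^{2-n})\qquad(R\to\infty). \tag{12}$$

We show that $g=0$. The functions $g_\nu$ need not be uniformly bounded, so a priori $g$ may contain derivatives of Diracs and of line measures.

Consider the edges and vertices of $g_\nu$ in the disc $|z|<R^{(\nu)}$. Pass to a subsequence along which each supporting line, and each vertex, either converges or leaves every compact set. Then $g$ is locally constant off at most $n$ limit lines.

*1) The support is compact.* Choose one limit line and one of its two ends, and rotate so that this end points upward. Take $X$ such that all vertical limit lines lie in $|x|<X-1$. For small $\alpha>0$ and large $Y>X/\alpha$, the closure of

$$\Omega=\{y>Y,\ |x|<\alpha y\}$$

contains no limit vertex and meets no nonvertical limit line.

Let $J\subset(Y,\infty)$ be a compact interval. For large $\nu$, every edge meeting $[-X,X]\times J$ crosses this box from bottom to top, within $|x|<X-1/2$. On the box,

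$$\partial_xg_\nu=\sum_ec_e\,\delta(x-\ell_e(y)), \tag{13}$$

where $\delta$ denotes the Dirac distribution. There are at most $n$ affine functions $\ell_e$, and each converges to a constant.

The $i$th moment of (13) in $x$ is a polynomial in $y$ of degree at most $i$. These polynomials form a finite-dimensional space, which is closed under distributional limits. Hence the $i$th moment in $x$ of $\partial_xg$, taken over $|x|<X$, is a polynomial $p_i(y)$ on $(Y,\infty)$.

Take $\Phi=x^i\chi(x)\eta(y)$, where $\chi$ equals one near zero and is supported in $(-\alpha,\alpha)$, and $\eta\ge0$ is nonzero and supported in $(1,2)$. In $\Omega$, the distribution $\partial_xg$ is supported on the vertical limit lines. For large $R$, we therefore have

$$R^{1-i}\int p_i(Ry)\eta(y)\,dy=\langle\partial_xg,\Phi(\cdot/R)\rangle=O(R^{1-n}),$$

by (12) applied to $\partial_x\Phi$. This forces $p_0=\dots=p_{n-1}=0$.

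Multiplication by $\prod_e(x-\ell_e(y))$ annihilates (13). In the limit, $q(x)\partial_xg=0$ on the interior of the box, for a monic polynomial $q$ of degree at most $n$. Any smooth function of $x$ is a polynomial of degree less than $n$ plus a smooth multiple of $q$. Thus $\partial_xg$ annihilates all product test functions there, and so vanishes.

It follows that $g$ is independent of $x$ on $|x|<X$, $y>Y$. It is constant on the part where $X-1<x<X$, so it is constant on the whole half-strip.

Treating both ends of every limit line shows that $\nabla g$ has compact support. Hence $g$ is constant outside a disc, and (12) forces this constant to be zero.

*2) The projections vanish.* Apply (12) to functions $\Phi$ that agree with monomials near the origin. All moments of $g$ of order at most $n-3$ must vanish.

Choose any axes for which no limit line is horizontal. Take $Y$ with $\operatorname{supp}g\subset(-Y,Y)^2$. Then take $X>Y$ such that all limit lines satisfy $|x|<X-1$ for $|y|\le Y$. Let $\chi$ be smooth, compactly supported, and equal to one on $[-X,X]$. On $(-Y,Y)$, put

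$$H_\nu(y)=\int g_\nu(x,y)\chi(x)\,dx.$$

For large $\nu$, the edges meeting $\operatorname{supp}\chi\times[-Y,Y]$ are nonhorizontal, and $\chi=1$ on them in that box. As in Section IV-A, $H_\nu''$ is a combination of Diracs at the heights of at most $n$ vertices. It is annihilated by a monic polynomial of degree at most $n$ with roots in $[-Y,Y]$.

Passing to a subsequence gives $qH''=0$, where $H$ is the projection of $g$ and $q$ is monic of degree at most $n$. The moments of $H''$ vanish up to order $n-1$. Division by $q$ gives $H''=0$, and compact support gives $H=0$. Thus the continuous function $\hat g$ vanishes on all but finitely many lines through the origin, and hence everywhere.

*Lemma 3:* A distributional limit of functions of index $(n,R^{(\nu)})$, with $R^{(\nu)}\to\infty$, is zero if it satisfies (12).

### D. The Rate of Extrapolation

For bounded $f$, put $\|f\|_*=\sup_{0<t\le1}t^n\|f*\psi_t\|_\infty$. Suppose that there were functions $f_\nu$ of index $(n,R_n)$ with

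$$\|f_\nu\|_*=1,\qquad\|f_\nu*\psi\|_\infty\to0.$$

Choose $z_\nu$ and $t_\nu\le1$ with $t_\nu^n|f_\nu*\psi_{t_\nu}(z_\nu)|\ge1/2$. By Lemma 2, $t_\nu\to0$. The functions $g_\nu(z)=t_\nu^nf_\nu(z_\nu+t_\nu z)$ have index $(n,R_n/t_\nu)$ and satisfy

$$|\langle g_\nu,\psi\rangle|\ge\tfrac12,\qquad\|g_\nu*\psi_u\|_\infty\le u^{-n}\quad(0<u\le1/t_\nu).$$

By (5) with $t=1$, they are bounded by a single Schwartz seminorm. A subsequence therefore converges to a tempered distribution $g$, and $\langle g,\psi\rangle\ne0$.

The limit satisfies $\|g*\psi_u\|_\infty\le u^{-n}$ for every $u>0$. By (5), it satisfies (12). This contradicts Lemma 3. Since the index is unchanged when $f$ is multiplied by a constant, we have proved the following.

*Proposition 3:* Every $f$ of index $(n,R_n)$ satisfies

$$\|f*\psi_t\|_\infty\le C_nt^{-n}\|f*\psi\|_\infty,\qquad0<t\le1.$$

## V. Stability in the Presence of Noise

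### A. Detecting a Thin Cell

Let $f$ have index $(n,10)$ and satisfy $|f|\le1$. Suppose that $f=c$ almost everywhere on an open convex set $\Gamma$ of diameter one and area $A$, with a diameter starting at the origin. Put

$$\mu_0=\sup_{\Phi\in\mathcal T_n}|\langle f,\Phi\rangle|.$$

Let $d$ be an even number, $2\le d\le n$, such that a segment in $|z|<10$ avoiding the vertices crosses at most $d$ edges transversally. Put $s=d/2$ if $f$ is a difference of two bilevel signals, with the edges of both counted. Otherwise put $s=d-1$.

Rotate so that the diameter ends at $(0,1)$. Then $\Gamma\subset[-1,1]\times[0,1]$ and $A\le1$. The length of the horizontal chord of $\Gamma$ is a concave function of height, with integral $A$. It is therefore at least $A/4$ at all heights in $[1/4,3/4]$.

Consider the lines supporting the edges that meet $|z|<10$. Remove the following heights from $[1/4,3/4]$:

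- All heights attained over $|x|\le2$ by lines of absolute slope less than $1/(16n)$.
- The heights of the vertices in the disc, and of the intersections of distinct lines.

The first set consists of at most $n$ intervals of total length at most $1/4$. The second has at most $n^2$ points. What remains contains an open interval $J$ of length $1/(32n^2)$.

Every edge meeting $(-2,2)\times J$ is a graph $x=\ell(y)$ over all of $J$, with $|\ell'|\le16n$. Its horizontal range over $J$ has length at most $1/(2n)$. Hence there are intervals $I_-\subset(-2,-1)$ and $I_+\subset(1,2)$, of length $1/(4n)$, such that the boxes $I_\pm\times J$ meet no edge. Let $c_\pm$ be the values of $f$ on these boxes. Testing with products of cutoffs gives

$$|c_\pm|\le n^C\mu_0. \tag{14}$$

At most $d$ edges run between the boxes, and their order is constant over $J$. Let $f^\circ$ equal $f$ between the first and last of these edges, and zero elsewhere. Its sequence of values from left to right has $k\le d-2$ sign changes, zeros being ignored.

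In the bilevel case, if $c_+$ or $c_-$ is nonzero, (14) already gives $|c|A^s\le n^C\mu_0$. Otherwise the horizontal slices start and end at zero, take integer values, and have total variation at most $d$. A slice with $k$ sign changes then has variation at least $2(k+1)$, unless it is zero. In either case, we may assume that $k\le s-1$.

We may also assume that the chords of $\Gamma$ at heights in $J$ lie between the first and last edges. If they do not, then $c$ equals $c_+$ or $c_-$, and (14) again suffices.

Choose one edge at each sign change. With the appropriate overall sign,

$$p(x,y)=\pm\prod_{i=1}^k(x-\ell_i(y))$$

satisfies $f^\circ p\ge0$ on the slab. Let $\chi$ be a cutoff that equals one between $I_-$ and $I_+$ and falls to zero within them. Let $\eta\ge0$ be a cutoff supported in $J$, with $\int\eta\ge n^{-C}$. Since $p\chi\eta\in\mathcal T_n$, (14) gives

$$\iint|f^\circ p|\,\eta\le\mu_0+n^{Cn}\max|c_\pm|\le n^{Cn}\mu_0.$$

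On an interval of length $l$, at least half of the points are at distance at least $l/(4n)$ from all $k$ roots of $p(\cdot,y)$. Applying this to the chords of $\Gamma$ shows that the left side is at least $n^{-Cn}|c|A^{k+1}$.

*Lemma 4:* Under the assumptions of this subsection, $|c|A^s\le n^{Cn}\mu_0$.

### B. The Sinc Kernel

Let $f$ be the difference of two images in $\mathcal B(r,\rho)$ or $\mathcal G(r,\rho)$ whose samples differ by at most $\varepsilon$. Put $n=2r$, and put $s=r$ or $s=2r-1$, respectively. Assume that $\rho\le1/8$ and $K\rho\ge R_n$.

Since $N\ge2K+1$, Poisson summation gives

$$f*\psi_{1/K}(z)=N^{-2}\sum_{(p,q)\in\mathbb Z^2}f_s[p,q]\,\psi_{1/K}\big(z-(p,q)/N\big).$$

The right side is bounded by $C\varepsilon$. Proposition 3, applied to $\tilde f=f(\cdot/K)$, now gives

$$\|\tilde f\|_*\le C_n\varepsilon. \tag{15}$$

Take a square of side $1/2$. The lines supporting the edges of $\tilde f$ that meet it divide it into at most $n^2$ convex cells. Consider one cell, with diameter $w\le1$, area $Aw^2$ and value $c$. Let $z_0$ be an endpoint of a diameter.

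Apply Lemma 4, with $d=n$, to $\tilde f(z_0+wz)$. By (5) and (15), $\mu_0\le C_nw^{-n}\varepsilon$. Since $|c|\le1$ and $2s\ge n$,

$$(|c|Aw^2)^s\le|c|A^sw^n\le C_n\varepsilon.$$

Thus the integral of $|\tilde f|$ over the square is at most $C_n\varepsilon^{1/s}$.

If the square meets no edge, $\tilde f$ is constant there. Testing with a fixed bump in (5) bounds this constant by $C_n\varepsilon$. In the bilevel case, it must be zero when $\varepsilon$ is small.

Return to the original scale, and divide one period into squares of side $1/(2K)$. The period is covered by $O(\rho^{-2})$ discs of radius $\rho$. Within each disc, the edges meet $O(nK\rho)$ squares. In total, $O(nK/\rho)$ squares meet an edge, and each contributes at most $C_nK^{-2}\varepsilon^{1/s}$ to $\|f\|_1$. Adding the contributions and using Proposition 1 gives our main result.

*Proposition 4:* There is an absolute constant $C_0$ with the following property. For every $r\ge1$ there is $\varepsilon_r>0$ such that, whenever $\rho\le1/8$, $K\rho\ge(2r)^{C_0}$ and $0<\varepsilon\le\varepsilon_r$,

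$$\Delta(\mathcal B(r,\rho),\varepsilon)\asymp\frac{\varepsilon^{1/r}}{K\rho},\qquad\Delta(\mathcal G(r,\rho),\varepsilon)\asymp\varepsilon+\frac{\varepsilon^{1/(2r-1)}}{K\rho}.$$

The implied constants depend only on $r$.

Thus increasing the bandwidth reduces the error due to the edges in proportion, but it never changes the exponent.

### C. The Gaussian Kernel

Replace (2) by the values of $g*\varphi$ on $T\mathbb Z^2$, where

$$\varphi(z)=(2\pi\sigma^2)^{-1}e^{-|z|^2/(2\sigma^2)}.$$

Assume that $\rho/\sigma\ge R_n$, and rescale so that $\sigma=1$. For a difference $f$ as above, put $U=f*\varphi$.

The function $\hat\psi/\hat\varphi$ is smooth and compactly supported, so $\|f*\psi\|_\infty\le C\|U\|_\infty$. By (5) and Proposition 3,

$$\|\nabla U\|_\infty\le C_n\|f\|_*\le C_n\|U\|_\infty.$$

Every point lies within $T/\sigma$ of a sampling point. Hence $\|U\|_\infty\le\varepsilon+C_n(T/\sigma)\|U\|_\infty$. For small $T/\sigma$, this gives (15). The rest of Section V-B applies with $1/\sigma$ in place of $K$.

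For the lower bound, multiply (6) by $e^{-2\pi^2\sigma^2m_1^2}$ and sum over the multiples $m_1$ of $L$. Since $L\sigma\le1$, the samples of the two striped images differ by at most $C_r(h/\sigma)^s$. We may therefore take $h=c_r\sigma\varepsilon^{1/s}$. The constant images again supply the term $\varepsilon$.

*Proposition 5:* For every $r$ there is $t_r>0$ such that Proposition 4 holds for Gaussian samples, with $K$ replaced by $1/\sigma$, provided that $T\le t_r\sigma$.

### D. A Single Polygon

For one polygon, a bandwidth linear in $M$ suffices, and no compactness argument is needed. Let $P,Q\subset[-1/4,1/4]^2$ be simple polygons with at most $M$ vertices, whose sinc samples differ by at most $\varepsilon$. Put $f=1_P-1_Q$, without periodization, and let $n=2M$.

Inverting (2) gives $|\hat f(m)|\le\varepsilon$ for $|m|_\infty\le K$. Let $\mu$ be the largest modulus of a moment of $f$ of order at most $n-3$.

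Let $\omega$ be the convolution of $1_{[-3/8,3/8]}$ with $2n$ copies of the uniform probability density on $[-1/(16n),1/(16n)]$. It equals one on $[-1/4,1/4]$ and is supported in $[-1/2,1/2]$. It also satisfies $|\omega^{(j)}|\le(16n)^j$ for $j\le2n$.

For a monomial $p$ of degree at most $n-3$, the Fourier coefficients of $p\,\omega(x)\omega(y)$ are bounded by one. They are also bounded by $(Cn/k)^{2n}$, where $k=|m|_\infty$. For $k\ge n$, the first inequality in (8) gives $|\hat f(m)|\le\mu(Ck/n)^n$. Parseval's formula therefore yields, for any integer $K_0$ with $n\le K_0\le K$,

$$\mu\le(2K_0+1)^2\varepsilon+\mu\sum_{k>K_0}8k\,(Cn/k)^n.$$

Take $K_0=C_3M$, with $C_3$ a large integer. The sum is then at most $1/2$, so $\mu\le Cn^2\varepsilon$. By Lemma 1,

$$|\hat f(\xi)|\le C^n\varepsilon\,(1+|\xi|)^{n-3}\qquad(\xi\in\mathbb R^2). \tag{16}$$

The supporting lines divide $[-1/4,1/4]^2$ into at most $n^2$ convex cells. Consider a cell on which $f\ne0$, with diameter $w\le1$ and area $Aw^2$, and rescale it as in Section V-B. By (16) and Parseval's formula,

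$$\mu_0\le C^n\varepsilon\,w^{-2}\sup_{\Phi\in\mathcal T_n}\int|\hat\Phi(\xi)|\,(1+|\xi|/w)^{n-3}d\xi\le n^{Cn}\varepsilon\,w^{1-n}.$$

A line in general position crosses a closed polygon an even number of times, and transversal crossings survive small perturbations. Lemma 4 therefore applies with $d=4\lfloor M/2\rfloor$, and gives

$$A^{2\lfloor M/2\rfloor}w^{2M-1}\le n^{Cn}\varepsilon.$$

The left side is at least $(Aw^2)^{s_+}$, where $s_+=\max\{2\lfloor M/2\rfloor,\,M-1/2\}$. We take the root, sum over the cells, and combine the result with Proposition 2.

*Proposition 6:* Let $M\ge3$, $K\ge C_3M$ and $0<\varepsilon\le1$. Put

$$(s_-,s_+)=\begin{cases}(M-1,\ M-\tfrac12),&M\text{ odd},\\(M-2,\ M),&M\text{ even}.\end{cases}$$

Then, with an absolute constant $C$,

$$\frac{s_-}{1600K}\,\varepsilon^{1/s_-}\le\Delta(\mathcal P(M),\varepsilon)\le M^C\varepsilon^{1/s_+}.$$

For fixed $M$ and $K$, halving the area error thus costs asymptotically between $M-2$ and $M$ additional bits of accuracy in each sample.

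For triangles, the upper bound has the exact exponent. An equilateral triangle of size $w$ centered at the origin has the same moments up to order two as its negative. Their samples differ by $O(w^5)$ at fixed $K$, while their symmetric difference has area proportional to $w^2$. The optimal exponent for $M=3$ is therefore $2/5$.

## VI. Conclusion

We have found the worst-case effect of small bounded noise on polygonal images of bounded local complexity, above a bandwidth threshold that is polynomial in that complexity. With $r$ edges per disc, the Hölder exponent is exactly $1/r$ for bilevel images and $1/(2r-1)$ for gray-level images. No separation of vertices or lower bound on angles is needed, and no algorithm can improve these exponents.

Three points remain open. The factor depending on $r$ in the upper bound of Proposition 4, and the step $t_r$ in Proposition 5, come from a compactness argument and are not explicit. For a single polygon with $M\ge4$, Proposition 6 locates the reciprocal exponent only to within $1/2$ for odd $M$ and $2$ for even $M$. Finally, we have not given an efficient algorithm for finding an image consistent with the noisy samples.
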